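# THE BEST REPRESENTATION OF A CONVEX FEASIBILITY PROBLEM: RANDOM BLOCKS, SKETCHES, AND LEARNED IMPORTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized projection method projects onto random simple sets that contain the feasible set. Necoara, Richtárik, and Patrascu asked which such representation is the best. For linear equations, suitable blocks of $q$ rows remove up to $q/2$ large singular values from the convergence rate at no cost. We determine what happens for $m$ convex inequalities. Let $\kappa_k$ be the condition number left after $k$ dominant directions of the constraint normals are ignored. We prove that uniformly random blocks of $q$ constraints halve the distance to the feasible set in $(m/q)^{k+1}\kappa_k$ projections, up to a constant factor in the ratio $m/q$. We also prove that no representation does better in the worst case. This lower bound allows full knowledge of the data and all convex sets whose chains of faces have length at most $q$, so it covers sketches and lifted linear, second-order, and semidefinite descriptions. Against sketches that treat the constraints symmetrically, somewhat larger random blocks do as well on every nondegenerate instance. Finally, we give a method that relearns the importance of the constraints as it runs, and reduces the exponent $k+1$ to the optimal value $1$.

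**Key words.** convex feasibility, stochastic representations, condition number, block projection methods, sketching, Helly's theorem

**AMS subject classifications.** 90C25, 65K05, 52A35, 68W20

## 1. Introduction.

Let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex. We study the *convex feasibility problem*

$$\text{find}\quad x\in\mathcal X\overset{\rm def}{=}\{x:\ g_i(x)\le0\ \text{ for all } i\in[m]\},\tag{1.1}$$

where $\emptyset\ne\mathcal X\ne\mathbb R^n$. Linear inequalities correspond to $g(x)=Ax-b$. Any finite intersection of closed convex sets is obtained by letting $g_i$ be the distance to the $i$th set.

**1.1. Projection methods.** Following Necoara, Richtárik, and Patrascu [16], we consider a random closed convex set $\mathcal Y\supseteq\mathcal X$, which we call a *representation* of $\mathcal X$. Its linear regularity constant is the largest $\mu\ge0$ such that

$$\mu\cdot\operatorname{dist}^2_{\mathcal X}(x)\le\mathbf E\big[\operatorname{dist}^2_{\mathcal Y}(x)\big]\qquad\forall x\in\mathbb R^n.\tag{1.2}$$

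The randomized projection method (RPM) of [16] draws independent copies $\mathcal Y_1,\dots,\mathcal Y_N$ at each iteration and sets

$$x^{t+1}=x^t-\frac{\alpha}{N}\sum_{j=1}^N\big(x^t-\Pi_{\mathcal Y_j}(x^t)\big).$$

For $N=\alpha=1$, the expected squared distance to $\mathcal X$ contracts by the factor $1-\mu$. We call $1/\mu$ the *cost* of the representation. Proposition 3.1 shows that RPM does need this many projections.

**1.2. Representation.** Two standard choices are *blocks*, which intersect $q$ of the constraints, and *sketches* $\{x:S^\top g(x)\le0\}$ with a random $S\in\mathbb R_+^{m\times q}$. The question of the best representation is posed in [16, sections 1.3 and 3]. Section 6.3 of that paper suggests that sketching may improve the rate for linear inequalities, and leaves the analysis open.

For linear equations the choice matters greatly. An orthonormal basis of the row space gives a representation by hyperplanes of cost at most $m$, whatever the conditioning. Moreover, sketch-and-project methods [9] act as preconditioners: their rates do not depend on the largest singular values [6, 7, 15]. We ask how much of this survives for inequalities.

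**1.3. Importance.** A second question of [16, section 1.4] is how often each constraint should be used. In that framework, the importance of the constraints is part of a distribution fixed before the method starts. We will see that fixing it can be exponentially expensive.

**1.4. Outline.** Section 2 summarizes the results. Section 3 develops the tools for comparing representations. Section 4 bounds the cost of random blocks, and section 5 proves their optimality. Section 6 presents and analyzes a method with learned importance.

**1.5. Notation.** We write $[m]=\{1,\dots,m\}$, $g=(g_1,\dots,g_m)$, and $s_+$ for the positive part of a vector $s$. Norms are Euclidean. For $T\subseteq[m]$, let $\mathcal X_T=\{x:g_i(x)\le0,\ i\in T\}$, with $\mathcal X_\emptyset=\mathbb R^n$. By $\mu_q$ we denote the constant (1.2) of $\mathcal X_R$, where $R$ is a uniformly random subset of $[m]$ of size $\min\{q,m\}$. Slater's condition means that $g(x)<0$ for some $x$. The letter $C$ denotes absolute constants. Random sets are assumed measurable.

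## 2. Contributions.

**2.1. Conditioning.** Let $H$ be the smallest constant in the error bound

$$\operatorname{dist}_{\mathcal X}(x)\le H\,\|g(x)_+\|\qquad\forall x\in\mathbb R^n.$$

We assume $H<\infty$, which always holds for linear inequalities [12]. For $k\ge0$, define

$$w_k=\min_{\dim V\le k}\ \sup\big\{\operatorname{dist}_V(a):\ a\in\partial g_i(x),\ i\in[m],\ x\in\mathbb R^n\big\},\qquad \kappa_k=\max\{1,H^2w_k^2\},$$

where $V$ ranges over linear subspaces. The width $w_k$ ignores how steep the constraints are along $k$ directions. For $g(x)=Ax-b$, it is at most the $(k+1)$st largest singular value of $A$. Sampling single constraints uniformly has cost at most $m\kappa_0$.

For comparison, consider equations $Ax=b$, with $H=1/\sigma^+_{\min}(A)$. Determinantal sampling of rows gives the expected projector $A^\top A(A^\top A+\nu I)^{-1}$, with expected block size $\sum_i\sigma_i^2/(\sigma_i^2+\nu)$ [15]. Since $\sum_{i>k}\sigma_i^2\le mw_k^2$, blocks of expected size $q>k$ have cost at most $1+m\kappa_k/(q-k)$.

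**2.2. The best fixed representation.** Our main result is that the optimal worst-case cost for inequalities is

$$\Gamma=\min_{k}\ \Big(\frac mq\Big)^{k+1}\kappa_k.\tag{2.1}$$

*Each dominant direction can be removed from the rate, but only at the price of a factor $m/q$.*

Uniform blocks attain each term of (2.1) with $k<q$, up to a factor $C^{k+1}$, for all convex constraints (Theorem 4.3). Theorem 5.3 shows that no representation of size $q$ improves on these terms, either separately or jointly, in the parameter ranges stated there. Size is measured by chains of faces, so the lower bound covers much more than blocks and sketches.

The case $k=0$, $q=1$ already separates inequalities from equations. For every $\kappa$ between $24$ and $2^{m/8}$, there is a linear system on which uniform sampling has cost at most $m\kappa$, while *every* distribution of valid half-spaces has cost at least $m\kappa/C$.

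**2.3. Oblivious sketches.** For sketches whose law is invariant under permutations of the constraints, the comparison holds instance by instance. Suppose that Slater's condition holds and that at most $a$ constraints are active at any feasible point. Then uniform blocks of size $q+a-1$ are at least as good as any such sketch of size $q$. If $m\ge8a$, blocks of size $O(q+\log(1/\mu))$ are as good up to a factor two (Theorem 5.1).

**2.4. Learned importance.** The obstruction in (2.1) comes from fixing the distribution in advance. The reweighted block projection method of section 6 matches the rate for equations up to a factor $O((k+1)^2\log(2m))$. It does not need to know the dominant directions. Table 1 collects the bounds.

TABLE 1. *Projections onto sets of size $q$ needed to halve the distance to $\mathcal X$ when $\kappa_k\le\kappa$. For linear equations, $O(m\kappa/q)$ projections suffice if $q\ge2k$.*

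| | Fixed representation | Blocks adapted to the iterate |
|---|---|---|
| Upper bound | $C(k+1)^2\left(\frac{em}{q}\right)^{k+1}\kappa$ (Theorem 4.3) | $C(k+1)^2\log(2m)\,\frac mq\,\kappa$ (Theorem 6.2) |
| Lower bound | $\frac1{576}\left(\frac{m}{8eq}\right)^{k+1}\kappa$ (Theorem 5.3) | $\frac18\,\frac mq\,\kappa$ (Example 6.3) |

**2.5. Related work.** Rates for sampling single inequalities go back to Leventhal and Lewis [13]. Blocks and sketches of inequalities are analyzed in [4, 14, 16, 20], and Rieger [17] proposes learning which projections to use. To our knowledge, these works neither remove large singular values from the rate nor give lower bounds over all representations.

Several of our tools have earlier sources. Theorem 4.2 combines Helly's theorem with random sampling, and is related to the dimension-free Helly theorem of [1]. Faces and their chains are used as obstructions to conic lifts in [8, 18]. The count in Lemma 3.4(ii) can also be derived from Bollobás's set-pair inequality [3]. Our hard instances use the familiar fact that a polyhedron with few facets can have a projection with many [2]. The doubling of weights in section 6, and its potential argument, are due to Clarkson [5].

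## 3. Stochastic representations.

**3.1. The cost of a representation.** The analysis of [16] uses a constant $L_N\in[1/N,1]$ with the following property. The average of $N$ independent copies of $r=x-\Pi_{\mathcal Y}(x)$ has second moment at most $L_N\mathbf E\|r\|^2$. The admissible constant step sizes are $\alpha=\gamma/L_N$ with $0<\gamma<2$.

Linear regularity is known to be necessary for linear convergence of random projections; see [10]. We record a quantitative version for RPM.

PROPOSITION 3.1. *Let $\mu>0$. There is $x^0\notin\mathcal X$ such that $\mathbf E[\operatorname{dist}^2_{\mathcal X}(x^t)]\le\frac14\operatorname{dist}^2_{\mathcal X}(x^0)$ implies*

$$Nt\ge\frac{2-\gamma}{8\gamma\mu}.$$

*Proof.* Choose $x^0$ with $D=\operatorname{dist}_{\mathcal X}(x^0)>0$ and $\mathbf E[\operatorname{dist}^2_{\mathcal Y}(x^0)]\le2\mu D^2$. Since $\langle r,\Pi_{\mathcal Y}(x)-\Pi_{\mathcal Y}(x^0)\rangle\ge0$,

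$$\langle r,x-x^0\rangle\ge\|r\|^2-\|r\|\operatorname{dist}_{\mathcal Y}(x^0).\tag{3.1}$$

One iteration therefore increases $\mathbf E\|x-x^0\|^2$ by at most

$$\alpha\,\mathbf E\big[2\|r\|\operatorname{dist}_{\mathcal Y}(x^0)-(2-\gamma)\|r\|^2\big]\le\frac{2\alpha\mu D^2}{2-\gamma}.$$

The assumed accuracy requires $\mathbf E\|x^t-x^0\|^2\ge D^2/4$. The claim follows from $\alpha\le\gamma N$. ∎

**3.2. Simple sets.** Some restriction on $\mathcal Y$ is needed, since $\mathcal Y=\mathcal X$ has cost one.

DEFINITION 3.2. *The height of a nonempty convex set $K$ is the largest $q$ for which $K$ has a chain of nonempty faces $F_0\subsetneq F_1\subsetneq\dots\subsetneq F_q=K$. A representation has height at most $q$ if all its sets do.*

*Example* 3.3. Height does not increase under affine images or preimages, and it is subadditive under intersections and products. The following sets thus have height at most $q$:

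(i) polyhedra described by $q$ inequalities, with any number of equations and auxiliary variables;

(ii) intersections of $q$ strictly convex bodies, or of $q/2$ second-order cone constraints, in any dimension;

(iii) projections of sets defined by a linear matrix inequality of order $q$;

(iv) sets $\{x:Mx\in Z\}$, where $M$ has $q$ rows and $Z$ is any convex set.

Height is only a proxy for the work of a projection. A box in $\mathbb R^n$, for instance, has height $n$.

**3.3. Aggregation of constraints.** An *aggregator* is a closed convex set $K\subseteq\mathbb R^m$ containing the nonpositive orthant $\mathbb R^m_-$. It satisfies $K+\mathbb R^m_-=K$, so $g^{-1}(K)$ is closed, convex, and contains $\mathcal X$. A sketch corresponds to $K=\{s:S^\top s\le0\}$, which has height at most $q$.

If $g$ is affine and surjective, then *every* closed convex $\mathcal Y\supseteq\mathcal X$ arises in this way. Indeed, $\mathcal Y$ is invariant under translations by the kernel of the linear part of $g$. Hence $K=g(\mathcal Y)$ is an aggregator of the same height, and $\mathcal Y=g^{-1}(K)$.

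For an aggregator $K$, define

$$\Sigma_K=\{\operatorname{supp}\lambda:\ \lambda^\top s\le0\text{ for all }s\in K\}.$$

The vectors $\lambda$ in this definition form a convex cone in $\mathbb R^m_+$. So $\Sigma_K$ contains $\emptyset$ and is closed under unions. For $I\subseteq[m]$, let $T_K(I)$ be the largest member of $\Sigma_K$ contained in $I$.

LEMMA 3.4. *Let $K$ be an aggregator of height at most $q$, where $q\ge1$.*

(i) *There is a deterministic procedure that finds $T_K(I)$ by asking distinct questions of the form "is $i\in I$?". It asks about every element of $T_K(I)$. If it receives $q$ negative answers, it stops at once and $T_K(I)=\emptyset$.*

(ii) *For $t\ge1$, the family $\Sigma_K$ has at most $\binom{q+t-1}{t}$ members of size $t$.*

*Proof.* Let $\emptyset=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_j$ be members of $\Sigma_K$, with $T_l=\operatorname{supp}\lambda^l$. The sets

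$$F_l=\{s\in K:\ (\lambda^1)^\top s=\dots=(\lambda^l)^\top s=0\},\qquad 0\le l\le j,$$

are nested faces of $K$ containing $0$. For $i\in T_l\setminus T_{l-1}$, the vector $-e_i$ lies in $F_{l-1}\setminus F_l$. Hence $j\le q$.

(i) Let $T$ be the largest member of $\Sigma_K$ avoiding all indices that have received a negative answer. Ask about the smallest index of $T$ not yet asked about, update $T$, and stop when there is no such index.

Throughout, $T\supseteq T_K(I)$. At the end $T\subseteq I$, so $T=T_K(I)$. Each negative answer strictly shrinks $T$. By the bound on chains, $T$ is empty after $q$ negative answers.

(ii) Run the procedure on $I\in\Sigma_K$ with $|I|=t$. It returns $I$ after exactly $t$ positive and at most $q-1$ negative answers. Append negative answers until there are $q-1$ of them. The resulting string determines the run, and hence $I$. There are $\binom{q+t-1}{t}$ such strings. ∎

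The next lemma says that, near a feasible point with active set $I$, an aggregator is no stronger than the block $T_K(I)$.

LEMMA 3.5. *Assume Slater's condition. Let $K$ be a random aggregator, and let $\mu$ be the constant of $g^{-1}(K)$. Let $\bar x\in\mathcal X$, $I=\{i:g_i(\bar x)=0\}$, and $x\in\mathbb R^n$.*

(i) *If $\bar x=\Pi_{\mathcal X}(x)$, then $\mu\operatorname{dist}^2_{\mathcal X}(x)\le\mathbf E[\operatorname{dist}^2_{\mathcal X_{T_K(I)}}(x)]$.*

(ii) *If $g$ is affine, then $\mu\operatorname{dist}^2_{\mathcal X_I}(x)\le\mathbf E[\operatorname{dist}^2_{\mathcal X_{T_K(I)}}(x)]$.*

*Proof.* Fix $K$, and put $T=T_K(I)$ and $s=g(\bar x)$. Take $y$ with $g_i(y)<0$ for all $i\in T$, and put $h=g(y)-s$. We claim that $s+th\in K$ for all small $t>0$.

Otherwise, by convexity, the ray $\{s+th:t>0\}$ misses $K$. Separation gives $\lambda\ne0$ with $\lambda^\top h\ge0$ and $\lambda^\top s'\le\lambda^\top s$ for all $s'\in K$. Since $\mathbb R^m_-\subseteq K$ and $s\le0$, we get $\lambda\ge0$ and $\lambda^\top s=0$. Thus $\operatorname{supp}\lambda$ belongs to $\Sigma_K$ and lies in $I$, so it lies in $T$. Then $\lambda^\top h=\lambda^\top g(y)<0$, a contradiction.

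By convexity, $g(\bar x+t(y-\bar x))\le s+th$. Hence $\bar x+t(y-\bar x)\in g^{-1}(K)$ for small $t$. By Slater's condition, the admissible points $y$ are dense in $\mathcal X_T$. With $x_t=\bar x+t(x-\bar x)$, this gives

$$\limsup_{t\downarrow0}\ t^{-1}\operatorname{dist}_{g^{-1}(K)}(x_t)\le\operatorname{dist}_{\mathcal X_T}(x).$$

The quotients are at most $\|x-\bar x\|$. We may therefore apply (1.2) at $x_t$, divide by $t^2$, and use the reverse Fatou lemma. In case (i), $\operatorname{dist}_{\mathcal X}(x_t)=t\operatorname{dist}_{\mathcal X}(x)$. In case (ii), $\operatorname{dist}_{\mathcal X}(x_t)\ge\operatorname{dist}_{\mathcal X_I}(x_t)=t\operatorname{dist}_{\mathcal X_I}(x)$. ∎

## 4. Conditioning of random blocks.

Fix $k$ and a finite $\kappa\ge\kappa_k$. After multiplying $g$ by a positive constant, we may assume that

$$H\le\sqrt\kappa,\qquad w_k\le1.\tag{4.1}$$

Let $V$ be a subspace attaining $w_k$. For a given $x\notin\mathcal X$, let $D=\operatorname{dist}_{\mathcal X}(x)$, and let $P$ be the orthogonal projection onto $x+V$. Every subgradient has a component of norm at most one in $V^\perp$. Therefore

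$$|g_i(z)-g_i(Pz)|\le\|z-Pz\|\le\|z-x\|\qquad\forall z\in\mathbb R^n.\tag{4.2}$$

For $1\le s\le m$, let $R=\{i_1,\dots,i_s\}$ consist of $s$ independent uniform draws from $[m]$. Put

$$\theta=\frac{c_0^2\,s}{(k+1)\,m\,\kappa},\tag{4.3}$$

where $c_0\le1/4$ is a positive absolute constant fixed in Lemma 4.1.

**4.1. A sampling lemma.** We use the following standard bound [19, Theorems 2.6.7 and 2.14.1]. If a family $\mathcal V$ of subsets of $[m]$ has VC dimension at most $d$, with $d\ge1$, then for every $\lambda\in\mathbb R^m_+$,

$$\mathbf E\sup_{E\in\mathcal V}\Big|\frac ms\sum_{j=1}^s\lambda_{i_j}\mathbf 1_E(i_j)-\sum_{i\in E}\lambda_i\Big|\le C\sqrt{\frac{dm}{s}}\,\|\lambda\|.\tag{4.4}$$

LEMMA 4.1. *Let $0<\beta\le\sqrt\theta\,D$, and fix $\delta\in\mathbb R^m_+$ with $\|\delta\|\le D/(4\sqrt\kappa)$. Define convex subsets of $x+V$ by*

$$Q_0=\{Pz:\ z\in\mathcal X_R,\ \|z-x\|\le\beta\},\qquad Q_i=\{v\in x+V:\ g_i(v)\le5\beta+\delta_i\},\quad i\in[m].$$

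*Then $\bigcap_{i=0}^mQ_i=\emptyset$ with probability at least $1/2$.*

*Proof.* We first construct multipliers. Let $\bar x=\Pi_{\mathcal X}(x)$ and $u=(x-\bar x)/D$. For all $y$,

$$\langle u,y-\bar x\rangle\le\operatorname{dist}_{\mathcal X}(y)\le\sqrt\kappa\,\|g(y)_+\|.$$

So $u$ is a subgradient of $\sqrt\kappa\,\|g(\cdot)_+\|$ at $\bar x$. The chain rule for a nondecreasing convex function of finite convex functions [11, Theorem VI.4.3.1] gives $a_i\in\partial g_i(\bar x)$ and $\lambda\ge0$ such that

$$u=\sum_i\lambda_ia_i,\qquad\|\lambda\|\le\sqrt\kappa,\qquad\lambda_ig_i(\bar x)=0.$$

The affine minorants $\ell_i(y)=g_i(\bar x)+\langle a_i,y-\bar x\rangle$ satisfy $\sum_i\lambda_i\ell_i(y)=\langle u,y-\bar x\rangle$.

Let $a_i^\perp$ be the component of $a_i$ in $V^\perp$, and set

$$\hat a=\frac ms\sum_{j=1}^s\lambda_{i_j}a^\perp_{i_j}.$$

The mean of $\hat a$ is the component of $u$ in $V^\perp$, and its variance is at most $m\kappa/s$. Hence $\mathbf E\|\hat a\|\le1+\sqrt{m\kappa/s}$.

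The components in $V$ may be arbitrarily large, so we control them by truncation. Put

$$f_i(v)=\min\{5\beta,\max\{-\beta,\ell_i(v)\}\}=-\beta+\int_{-\beta}^{5\beta}\mathbf 1\{\ell_i(v)>\tau\}\,d\tau,$$

$$\Delta=\sup_{v\in x+V}\Big|\frac ms\sum_{j=1}^s\lambda_{i_j}f_{i_j}(v)-\sum_i\lambda_if_i(v)\Big|.$$

The sets $\{i:\ell_i(v)>\tau\}$, with $v\in x+V$ and $\tau\in\mathbb R$, are positivity sets of functions from a vector space of dimension at most $k+2$. They have VC dimension at most $k+2$, and they include $[m]$. By (4.4),

$$\mathbf E\Delta\le C\beta\sqrt{(k+1)m\kappa/s}.$$

Now suppose that $v=Pz$ belongs to all the $Q_i$, where $z\in\mathcal X_R$ and $\|z-x\|\le\beta$. Since $\ell_i(v)\le5\beta+\delta_i$, we have $f_i(v)\ge\ell_i(v)-\delta_i$. Thus

$$\sum_i\lambda_if_i(v)\ge\langle u,v-\bar x\rangle-\|\lambda\|\|\delta\|\ge\tfrac34D-\beta.\tag{4.5}$$

For $i\in R$ we have $\ell_i(z)\le0$, so $\ell_i(v)\le\langle a_i^\perp,v-z\rangle$. The right-hand side is at least $-\beta$, so it also bounds $f_i(v)$. Therefore

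$$\frac ms\sum_{j=1}^s\lambda_{i_j}f_{i_j}(v)\le\langle\hat a,v-z\rangle\le\beta\|\hat a\|.\tag{4.6}$$

Together, (4.5) and (4.6) give $\frac34D\le\beta+\beta\|\hat a\|+\Delta$. The expectation of the right-hand side is at most $C\beta\sqrt{(k+1)m\kappa/s}\le Cc_0D$. Choose $c_0$ with $Cc_0\le3/8$ and apply Markov's inequality. ∎

**4.2. A Helly-type theorem.** A random block achieves nearly the rate known for equations once it is completed by $k$ well-chosen constraints.

THEOREM 4.2. *For every $x\in\mathbb R^n$,*

$$\mathbf E\Big[\max_{|B|\le k}\operatorname{dist}^2_{\mathcal X_{R\cup B}}(x)\Big]\ge\frac\theta3\operatorname{dist}^2_{\mathcal X}(x).$$

*Proof.* Let $x\notin\mathcal X$, $\beta=\sqrt\theta D$, and $Z=\max_{|B|\le k}\operatorname{dist}_{\mathcal X_{R\cup B}}(x)$. Define

$$\rho_i=\max_{|B|\le k}\operatorname{dist}_{\mathcal X_{B\cup\{i\}}}(x),\qquad J=\{i:\rho_i>\beta\},\qquad\delta_i=\rho_i\mathbf 1_J(i).$$

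These quantities are deterministic, and $Z\ge\rho_i$ for all $i\in R$. We distinguish three cases.

*Case 1: $|J|\ge m/(2s)$.* Then $R$ meets $J$ with probability at least $1-e^{-1/2}>1/3$. Hence $\mathbf EZ^2\ge\beta^2/3$.

*Case 2: $|J|<m/(2s)$ and $\|\delta\|>D/(4\sqrt\kappa)$.* For $i\in J$, consider the event that exactly one draw lies in $J$ and that this draw equals $i$. These events are disjoint. Each has probability $\frac sm(1-|J|/m)^{s-1}\ge\frac s{2m}$. Hence

$$\mathbf EZ^2\ge\frac{s}{2m}\|\delta\|^2\ge\frac{sD^2}{32m\kappa}\ge\frac{\beta^2}3.$$

*Case 3: $\|\delta\|\le D/(4\sqrt\kappa)$.* Suppose that $Z\le\beta$. We show that any $k+1$ or fewer of the sets in Lemma 4.1 have a common point.

For a subfamily consisting of $Q_0$ and $Q_i$, $i\in B$, with $|B|\le k$, take $z=\Pi_{\mathcal X_{R\cup B}}(x)$. Then $\|z-x\|\le\beta$, and $Pz$ is a common point by (4.2).

For a subfamily $Q_i$, $i\in T\subseteq[m]$, with $|T|\le k+1$, take $z=\Pi_{\mathcal X_T}(x)$. For $i\in T$, (4.2) gives

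$$g_i(Pz)\le\|z-x\|\le\rho_i\le\beta+\delta_i.$$

By Helly's theorem in $x+V$, all the sets have a common point. By Lemma 4.1, this happens with probability at most $1/2$. So $\mathbf P(Z>\beta)\ge1/2$. ∎

**4.3. The cost of uniform blocks.** The completing set $B$ depends on $x$. A fixed distribution has to find it by chance.

THEOREM 4.3. *Let $k+1\le q\le m$ and $\kappa_k<\infty$. Then*

$$\frac1{\mu_q}\le C(k+1)^2\Big(\frac{em}{q}\Big)^{k+1}\kappa_k.$$

*Proof.* Take $\kappa=\kappa_k$ and $s=\lfloor q/(k+1)\rfloor\ge q/(2k+2)$. Put $q'=q-s\ge kq/(k+1)\ge k$. Let $R'$ be a uniform subset of size $q'$, independent of $R$.

Given $R$, a maximizer $B$ in Theorem 4.2 is contained in $R'$ with probability at least

$$\binom{q'}k\Big/\binom mk\ge\Big(\frac{q'}{em}\Big)^k\ge\frac1e\Big(\frac q{em}\Big)^k.$$

For $k=0$ this probability is one. Consequently,

$$\mathbf E\big[\operatorname{dist}^2_{\mathcal X_{R\cup R'}}(x)\big]\ge\frac{c_0^2}{6(k+1)^2\kappa_k}\Big(\frac q{em}\Big)^{k+1}\operatorname{dist}^2_{\mathcal X}(x).$$

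The set $R\cup R'$ has at most $q$ elements, and its law is permutation invariant. It can thus be enlarged to a uniform subset of size $q$, which can only increase the distance. ∎

## 5. Optimality of random blocks.

**5.1. Oblivious representations.** We call a random aggregator *oblivious* if its law is invariant under permutations of the coordinates. This includes every nonnegative sketch with exchangeable rows, sparse or dense.

THEOREM 5.1. *Assume Slater's condition, and assume that at most $a$ constraints are active at each point of $\mathcal X$. Let $K$ be an oblivious random aggregator of height at most $q$, where $q\ge1$, and let $\mu$ be the constant of $g^{-1}(K)$.*

(i) *We have $\mu\le\mu_{q+a-1}$.*

(ii) *If $m\ge8a$, then $\mu\le\mu_{q'}+2^{-q'/2}$ for every $q'\ge2q$.*

*Proof.* Fix $x$, and let $I$ be the active set at $\Pi_{\mathcal X}(x)$. Put $T=T_K(I)$. Let $R$ be a uniform block of size $q'$, where we may assume $q'<m$. By symmetry, each of $T$ and $R\cap I$ is, given its size, a uniform subset of $I$. It therefore suffices to compare their sizes.

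The law of $|T|$ does not change if $I$ is replaced by an independent uniform set of the same size. Run the procedure of Lemma 3.4 on this set, and afterwards ask about all remaining indices. The $m$ answers form a uniformly shuffled string with $|I|$ positive entries. By the lemma, $|T|$ is at most the number of positive entries preceded by fewer than $q$ negative ones. On the other hand, $|R\cap I|$ is distributed as the number of positive entries among the first $q'$.

Let $\mathcal B$ be the event that some positive entry after position $q'$ is preceded by fewer than $q$ negative ones. We can couple $T$ and $R$ so that $T\subseteq R$ except with probability at most $\mathbf P(\mathcal B)$. Lemma 3.5(i) then gives

$$\mu\operatorname{dist}^2_{\mathcal X}(x)\le\mathbf E\big[\operatorname{dist}^2_{\mathcal X_R}(x)\big]+\mathbf P(\mathcal B)\operatorname{dist}^2_{\mathcal X}(x).$$

If $q'=q+a-1$, the event $\mathcal B$ is empty. In general, $\mathcal B$ requires at least $q'-q+1$ positive entries among the first $q'$. Under the assumptions of (ii),

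$$\mathbf P(\mathcal B)\le2^{q'}(a/m)^{q'-q+1}\le2^{-q'/2}.$$

Divide by $\operatorname{dist}^2_{\mathcal X}(x)$ and take the infimum over $x\notin\mathcal X$. ∎

A feasible linear system in general position satisfies the assumptions with $a=n$.

**5.2. A family of hard instances.** We now let the representation depend arbitrarily on the data. Split the $m$ constraints into $r$ levels of sizes $M_1,\dots,M_r$. Choose positive numbers $d_j$, $\omega_j$, and $\epsilon$. In the variables $(\xi,y)\in\mathbb R^r\times\mathbb R^m$, consider

$$g_{j,i}(\xi,y)=\omega_j\big(d_j\xi_j-d_{j-1}\xi_{j-1}+\epsilon y_{j,i}\big)\le0,\qquad j\in[r],\ i\in[M_j],\tag{5.1}$$

with the convention $d_0\xi_0=0$.

Combining one constraint from each of the first $j$ levels eliminates $\xi_1,\dots,\xi_{j-1}$. There are $M_1\cdots M_j$ ways to do this. A set of small height can contain only a few of the resulting inequalities.

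LEMMA 5.2. *The system* (5.1) *satisfies*

$$H^2\le\Big(\sum_j\omega_j^{-2}\Big)\Big(\sum_jd_j^{-2}\Big),\tag{5.2}$$

$$w_k^2\le\max_{j>k}\omega_j^2\big(d_j^2+\mathbf 1\{j>k+1\}\,d_{j-1}^2\big)+\epsilon^2\max_j\omega_j^2,\tag{5.3}$$

*where an empty maximum is zero. If $r\epsilon^2\le d_r^2$, then every representation of height at most $q$, where $q\ge1$, satisfies*

$$\mu\le2d_r^2\sum_{j=1}^r\frac{\min\{1,p_j\}}{d_j^2},\qquad p_j=\frac1{M_1\cdots M_j}\sum_{t=j}^r\binom{q+t-1}t\Big(\min_{l>j}M_l\Big)^{-(t-j)}.\tag{5.4}$$

*The last factor is read as one when $t=j$.*

*Proof.* Given a point, let $v_j=\max_i(g_{j,i})_+/\omega_j$. Decreasing each $\xi_j$ by $(v_1+\dots+v_j)/d_j$ makes the point feasible. By the Cauchy–Schwarz inequality, $(\sum_jv_j)^2\le\|g_+\|^2\sum_j\omega_j^{-2}$. This proves (5.2). For (5.3), let $V$ be spanned by the first $\min\{k,r\}$ coordinates of $\xi$.

The map $g$ is linear and surjective. So Slater's condition holds and, by section 3.3, the representation is $g^{-1}(K)$ for a random aggregator of height at most $q$.

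Let $I$ contain one uniformly random constraint from each level, chosen independently of each other and of $K$. Let $\bar x$ have $\xi=0$, with $y=0$ on $I$ and $y=-1$ elsewhere. It is feasible, and its active set is $I$. Obtain $x$ from $\bar x$ by adding $1/d_j$ to $\xi_j$ for every $j$.

The linear function

$$\sum_{(j,i)\in I}\frac{g_{j,i}}{\omega_j}=d_r\xi_r+\epsilon\sum_{(j,i)\in I}y_{j,i}$$

equals one at $x$ and is nonpositive on $\mathcal X_I$. Its gradient has squared norm $d_r^2+r\epsilon^2$. Hence

$$\operatorname{dist}^2_{\mathcal X_I}(x)\ge\frac1{2d_r^2}.$$

Let $T=T_K(I)$, and let $j^*\ge0$ be the largest integer such that $T$ meets each of the levels $1,\dots,j^*$. Undo the shift in $\xi_1,\dots,\xi_{j^*}$. The resulting point satisfies every constraint of $I$ except the one at level $j^*+1$, if that level exists. That constraint is not in $T$. Thus

$$\operatorname{dist}^2_{\mathcal X_T}(x)\le\sum_{j\le j^*}d_j^{-2}.$$

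Applying Lemma 3.5(ii) and averaging over $I$, we get

$$\mu\le2d_r^2\sum_jd_j^{-2}\,\mathbf P(j^*\ge j).$$

Finally, condition on $K$. If $j^*\ge j$, then $I$ contains a member of $\Sigma_K$ that meets each of the first $j$ levels. A given such member, of size $t$, lies in $I$ with probability at most $(M_1\cdots M_j)^{-1}(\min_{l>j}M_l)^{-(t-j)}$. Lemma 3.4(ii) and the union bound give $\mathbf P(j^*\ge j)\le p_j$. ∎

**5.3. Lower bounds for all representations.** Part (i) below shows that each bound in Theorem 4.3 is sharp. Part (ii) shows that knowing all the $\kappa_k$ does not lead to a better bound than their minimum (2.1).

THEOREM 5.3.

(i) *Let $\kappa\ge24$, $q\ge k+1$, and $m\ge8q\log_2\kappa$. There is a system of $m$ linear inequalities with $\kappa_k\le\kappa$ for which every representation of height at most $q$ satisfies*

$$\frac1\mu\ge\frac{\kappa}{576}\Big(\frac m{8eq}\Big)^{k+1}.$$

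(ii) *Let $\rho=m/q\ge2$, and let $\bar\kappa_0,\bar\kappa_1,\ldots\ge1$ be any numbers. Put $\Gamma=\min_k\rho^{k+1}\bar\kappa_k$ and $r=\lceil\log_\rho\Gamma\rceil$, and assume $r\le q$. There is a system of $m$ linear inequalities with $\kappa_k\le9r\bar\kappa_k$ for all $k$, for which every representation of height at most $q$ satisfies*

$$\frac1\mu\ge\frac{\Gamma}{2re^{4r}}=\Gamma^{\,1-O(1/\log\rho)}.$$

*Both systems have at most $2m$ variables.*

*Proof.* We apply Lemma 5.2 twice. In each case, $\epsilon>0$ is chosen last and sufficiently small.

(i) Let $\ell=\lfloor\log_4(\kappa/24)\rfloor$ and $r=k+1+\ell$. Give each of the last $\ell$ levels $8q$ constraints. This uses at most $m/2$ constraints. Distribute the others so that each of the first $k+1$ levels has at least $M=m/(4k+4)$. Put

$$\Theta=\binom{q+k}{k+1}M^{-(k+1)}\le\Big(\frac{8eq}{m}\Big)^{k+1}.$$

Choose $\sigma$ with $k/\sigma^2\le\frac12\min\{1,\Theta\}$, and set

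$$d_j=\omega_j=\sigma\quad(j\le k),\qquad d_{k+1+l}=2^{-l},\quad\omega_{k+1+l}=2^l\quad(0\le l\le\ell).$$

By (5.2) and (5.3), $H^2\le4\cdot4^\ell$ and $w_k^2\le6$. Hence $\kappa_k\le24\cdot4^\ell\le\kappa$.

Increasing $t$ by one multiplies $\binom{q+t-1}t$ by $(q+t)/(t+1)\le q$. Therefore

$$p_{k+1+l}\le\Theta\sum_{t\ge l}8^{-t}=\tfrac87\,8^{-l}\Theta.$$

Since $4^{-\ell}\le96/\kappa$, inequality (5.4) gives

$$\mu\le2\cdot4^{-\ell}\Big(\frac k{\sigma^2}+\frac87\Theta\sum_{l\ge0}2^{-l}\Big)\le6\cdot4^{-\ell}\Theta\le\frac{576\,\Theta}\kappa.$$

(ii) Use $r$ levels, each of size at least $m/(2r)$. Set $\omega_j=1$ and $d_j^{-2}=\min\{\rho^j,\Gamma\}$. Then $d_r^{-2}=\Gamma$ and $\sum_jd_j^{-2}\le3\Gamma$, so $H^2\le3r\Gamma$.

For $k<r$, we have $w_k^2\le3d_{k+1}^2$ and

$$\Gamma d_{k+1}^2=\max\{\Gamma\rho^{-k-1},1\}\le\bar\kappa_k.$$

For $k\ge r$, we have $w_k\le\epsilon$. Hence $\kappa_k\le9r\bar\kappa_k$ for all $k$.

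For $t\le r\le q$ we have $\binom{q+t-1}t\le(2q)^t/t!$. Thus

$$p_j\le\sum_{t\ge j}\frac{(4r/\rho)^t}{t!}\le e^{4r}\rho^{-j}.$$

Inequality (5.4) now gives $\mu\le2re^{4r}/\Gamma$. ∎

*Remark* 5.4 (tall systems). For representations by polyhedra with $q$ inequalities, $2r$ variables suffice. In part (i), this is $O(k+\log\kappa)$ variables.

To see this, replace $y_{j,i}$ in (5.1) by $2iy_j-i^2$, with one variable $y_j$ per level. At $y_j=i_j$, this expression is maximized only by $i=i_j$. So every choice of one constraint per level is still the active set of a feasible point. By Farkas's lemma, each polyhedron under consideration equals $g^{-1}(K)$ for an aggregator with $q$ inequalities. The proofs then go through with $2m\epsilon$ in place of $\epsilon$ in the estimates.

*Remark* 5.5 (generic data). The exponent $k+1$ is not special to (5.1). Let $g(x)=[\sigma U\ \ G]\,x-b$, where $G$ has full row rank and any $k$ rows of $U\in\mathbb R^{m\times k}$ are independent. Let $\mathcal C$ be the family of sets $I$ of $k+1$ rows of $U$ whose convex hull contains zero, and assume it is nonempty.

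For $I\in\mathcal C$, choose a feasible $\bar x$ with active set $I$, and put $x=\bar x+(0,y)$ with $Gy=\mathbf 1$. The convex combination that cancels $U$ shows that $\operatorname{dist}_{\mathcal X_I}(x)$ is bounded below by a positive number independent of $\sigma$. For $T\subsetneq I$, moving only the first $k$ variables shows that $\operatorname{dist}_{\mathcal X_T}(x)=O(1/\sigma)$. By Lemmas 3.4(ii) and 3.5(ii), every representation of height at most $q$ has

$$\mu\le\binom{q+k}{k+1}\Big/|\mathcal C|+O(\sigma^{-2}),$$

where the implied constant depends only on $U$ and $G$. For Gaussian $U$, Wendel's formula [21] gives $\mathbf E|\mathcal C|=2^{-k}\binom m{k+1}$.

## 6. Reweighted block projection method.

By Theorem 4.2, a random block lacks only a few constraints. The following method searches for them by changing the sampling weights.

We keep the normalization (4.1). The method is given $k$, $\kappa$, and a bound $D_0\ge\operatorname{dist}_{\mathcal X}(x^0)$, but not the subspace $V$. Let $s=\lfloor q/2\rfloor$, let $\theta$ be as in (4.3), and let $\tau=\lceil3(k+1)\log(2m)\rceil$.

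**Algorithm RBP.**

Choose a number of stages $\ell\ge1$ and a failure probability $\eta\in(0,1)$. Put $J=\lceil32/\theta+32\log(\ell/\eta)\rceil$ and $x=x^0$. For $j=1,\dots,\ell$, set $\beta=2^{-j}\sqrt\theta\,D_0$ and perform the following *trial* $J$ times.

1. Draw $R$ by $s$ independent uniform draws from $[m]$. Set $\pi_i=1$ for all $i$.
2. Repeat at most $\tau$ times:
   - (a) Draw $S$ by $s$ independent draws with probabilities proportional to $\pi_i$. Compute $z=\Pi_{\mathcal X_{R\cup S}}(x)$.
   - (b) If $\|z-x\|>\beta$, set $x=z$ and end the trial with success.
   - (c) Otherwise, double $\pi_i$ for every $i$ with $g_i(z)>4\beta$.

**6.1. Convergence analysis for RBP.** If the constraints are affine, put $\Lambda=m$. Otherwise, assume that they have a common Lipschitz constant $\Lambda\ge1$. We require

$$q\le m,\qquad s\ge8(k+1)\log\big(8(k+1)(3\Lambda)^k\big).\tag{6.1}$$

The second condition holds if $q\ge C(k+1)^2\log(3\Lambda)$.

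LEMMA 6.1. *Under* (6.1), *a trial started at a point $x$ with $\beta\le\sqrt\theta\operatorname{dist}_{\mathcal X}(x)$ succeeds with probability at least $1/4$.*

*Proof.* Apply Lemma 4.1 with $\delta=0$. With probability at least $1/2$, the sets $Q_0,\dots,Q_m$ have no common point. Fix such an $R$. By Helly's theorem, there is $B\subseteq[m]$ with $|B|\le k+1$ and

$$Q_0\cap\bigcap_{i\in B}Q_i=\emptyset.$$

In an unsuccessful repetition, $Pz\in Q_0$. So $g_i(Pz)>5\beta$ for some $i\in B$. By (4.2), $g_i(z)>4\beta$, and $\pi_i$ is doubled. If all $\tau$ repetitions fail, the total weight $W=\sum_i\pi_i$ is thus at least $2^{\tau/(k+1)}$.

We now bound the growth of $W$. For $v\in x+V$, let $E_v=\{i:g_i(v)>2\beta\}$.

In the affine case, these sets have VC dimension at most $k$. By the Sauer–Shelah lemma, there are at most $(m+1)^k\le(3\Lambda)^k$ of them. In the Lipschitz case, we restrict $v$ to a $(\beta/\Lambda)$-net of the ball of radius $\beta$ around $x$ in $x+V$. The net can be chosen with at most $(3\Lambda)^k$ points.

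In both cases, whenever $\|z-x\|\le\beta$, there is an admissible $v$ with $|g_i(z)-g_i(v)|\le2\beta$ for all $i$. In an unsuccessful repetition, the corresponding $E_v$ contains every doubled index and is disjoint from $S$.

Let $\zeta=1/(8k+8)$. By (6.1), the probability that $S$ misses some admissible $E_v$ of weight greater than $\zeta W$ is at most $(3\Lambda)^ke^{-\zeta s}\le\zeta$. Since $W$ at most doubles, each repetition multiplies its conditional expectation by at most $1+2\zeta$. Here we keep $W$ constant after a success. By Markov's inequality, all $\tau$ repetitions fail with probability at most

$$m\,e^{\tau/(4k+4)}\,2^{-\tau/(k+1)}\le m\,e^{-\tau/(3k+3)}\le\tfrac12.\qquad∎$$

THEOREM 6.2. *Under* (6.1), *the distance to $\mathcal X$ never increases along RBP. With probability at least $1-\eta$, the final point satisfies $\operatorname{dist}_{\mathcal X}(x)\le2^{-\ell}D_0$. The method uses at most*

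$$C\,\ell\,(k+1)\log(2m)\Big[(k+1)\frac mq\,\kappa+\log\frac\ell\eta\Big]$$

*projections, each onto a block of at most $q$ constraints.*

*Proof.* Since $\mathcal X\subseteq\mathcal X_{R\cup S}$, we have

$$\operatorname{dist}^2_{\mathcal X}(z)\le\operatorname{dist}^2_{\mathcal X}(x)-\|z-x\|^2.$$

So each success decreases the squared distance by more than $\beta^2$, and a failure leaves $x$ unchanged.

Suppose that stage $j$ starts at distance at most $2^{1-j}D_0$. It then has at most $4/\theta\le J/8$ successes. While the distance exceeds $2^{-j}D_0$, each trial succeeds with conditional probability at least $1/4$, by Lemma 6.1. By the Chernoff bound, the stage ends at a distance greater than $2^{-j}D_0$ with probability at most

$$\mathbf P\big(\operatorname{Bin}(J,1/4)\le J/8\big)\le e^{-J/32}\le\eta/\ell.$$

A union bound over the stages proves the accuracy claim. The number of projections is at most $\ell J\tau$. ∎

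Step 2(c) evaluates all $m$ constraints, as greedy selection rules do. For dense linear inequalities this takes $O(mn)$ operations. When $q\ge\sqrt m$, that is within the $O(q^2n)$ cost of forming the Gram matrix of a block. For smaller $q$, charging for these evaluations adds at most one factor $m/q$, so the exponent remains independent of $k$.

**6.2. Optimality of the rate.** The factor $m\kappa/q$ is needed by every sequence of block projections, however the blocks are chosen.

*Example* 6.3. Let $q\le m/2$ and $\kappa\ge1$. Consider $Ax\le0$ with

$$A=I_m-(1-\kappa^{-1/2})\tfrac1m\mathbf 1\mathbf 1^\top,\qquad x^0=\mathbf 1.$$

Here $w_0\le\|A\|\le1$ and $H\le\|A^{-1}\|=\sqrt\kappa$, so $\kappa_k\le\kappa$ for all $k$. Summing the constraints gives $\mathbf 1^\top x\le0$ on $\mathcal X$. Hence $\operatorname{dist}^2_{\mathcal X}(x^0)=m$.

For $|S|=q$, the point

$$x^0-\frac{\kappa^{-1/2}}{1-q/m}\Big(\mathbf 1_S-\frac qm\mathbf 1\Big)$$

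lies in $\mathcal X_S$, so $\operatorname{dist}^2_{\mathcal X_S}(x^0)\le2q/\kappa$. By (3.1), a projection onto $\mathcal X_S$ increases $\|x-x^0\|^2$ by at most $\operatorname{dist}^2_{\mathcal X_S}(x^0)$. Halving the distance to $\mathcal X$ requires $\|x-x^0\|^2\ge m/4$. It therefore takes at least $m\kappa/(8q)$ block projections.

## REFERENCES

[1] K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai, *Theorems of Carathéodory, Helly, and Tverberg without dimension*, Discrete Comput. Geom., 64 (2020), pp. 233–258.

[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[3] B. Bollobás, *On generalized graphs*, Acta Math. Acad. Sci. Hungar., 16 (1965), pp. 447–452.

[4] J. Briskman and D. Needell, *Block Kaczmarz method with inequalities*, J. Math. Imaging Vision, 52 (2015), pp. 385–396.

[5] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), pp. 488–499.

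[6] M. Dereziński and E. Rebrova, *Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition*, SIAM J. Math. Data Sci., 6 (2024), pp. 127–153.

[7] M. Dereziński and J. Yang, *Solving dense linear systems faster than via preconditioning*, in Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

[8] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[9] R. M. Gower and P. Richtárik, *Randomized iterative methods for linear systems*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1660–1690.

[10] N. Hermer, D. R. Luke, and A. Sturm, *Random function iterations for consistent stochastic feasibility*, Numer. Funct. Anal. Optim., 40 (2019), pp. 386–420.

[11] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms* I, Springer, Berlin, 1993.

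[12] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[13] D. Leventhal and A. S. Lewis, *Randomized methods for linear constraints: Convergence rates and conditioning*, Math. Oper. Res., 35 (2010), pp. 641–654.

[14] M. S. Morshed and M. Noor-E-Alam, *Sketch & Project Methods for Linear Feasibility Problems: Greedy Sampling & Momentum*, preprint, 2020.

[15] M. Mutný, M. Dereziński, and A. Krause, *Convergence analysis of block coordinate algorithms with determinantal sampling*, in Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics, 2020.

[16] I. Necoara, P. Richtárik, and A. Patrascu, *Randomized projection methods for convex feasibility: Conditioning and convergence rates*, SIAM J. Optim., 29 (2019), pp. 2814–2852.

[17] J. Rieger, *A Learning-Enhanced Projection Method for Solving Convex Feasibility Problems*, preprint, arXiv:1905.00196, 2019.

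[18] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM J. Optim., 30 (2020), pp. 1033–1047.

[19] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[20] M. Wang, Y. Chen, J. Liu, and Y. Gu, *Random Multi-Constraint Projection: Stochastic Gradient Methods for Convex Optimization with Many Constraints*, preprint, 2015.

[21] J. G. Wendel, *A problem in geometric probability*, Math. Scand., 11 (1962), pp. 109–111.
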